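# POLICY ITERATION WITHOUT A COMMON REGENERATION STATE, FOR FINITELY MANY INTERVENTION TYPES AND ALMOST ALL SET-UP COSTS

Claude

*Autonomous unpublished manuscript*

## CONTENTS

0\. Introduction

1\. Model and convergence
- 1.1. The embedded model and the method
- 1.2. Regular levels and a convergence theorem
- 1.3. Convergence for almost all set-up costs
- 1.4. Quadratic convergence
- 1.5. Proof of Theorem 1.3

2\. Applications
- 2.1. Finite-state problems with arbitrary action sets
- 2.2. A workload model with several servers and set-up costs

Appendix

References

## 0. INTRODUCTION

This paper concerns the policy iteration method of De Leve (1964), in the form given by De Leve and Tijms (1974), hereafter DT. A natural process is interrupted by interventions, and the long-run average cost is to be minimized. Each iteration evaluates a policy, improves its interventions and solves an optimal stopping problem. DT show that the average costs decrease (their Theorem 1.3). They identify the limit with the optimal cost (their Theorem 1.9) under two further assumptions. Assumption 10 requires one regeneration state for all policies. Assumption 9 bounds, uniformly over all policies, the mean number of interventions needed to reach that state, and the cost and time functions.

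We strengthen this convergence theorem without changing the method. Like DT, we suppose that the minimum in each step is attained, and that each generated policy, taken by itself, is uniformly ergodic and has bounded stage costs. Of assumption 9 we keep only the bound on the time function. There are three results.

1. On a general state space, regeneration is needed only for regimes that have about the limiting cost and can hardly be improved in the states they visit (Theorem 1.1). This contains Theorem 1.9 of DT.

2. Suppose that stage costs and durations are non-negative and that the interventions fall into finitely many types, with comparable outcome distributions within each type. Charge a positive set-up cost for each type. Outside a nowhere dense null set of set-up costs, the condition in 1 holds automatically. The method then converges to the optimal cost *with no common regeneration state and no uniform recurrence bound assumed* (Theorem 1.2).

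3. Suppose also that the outcome distributions have a rapidly convergent expansion, as sufficiently smooth densities do. After an arbitrarily small random change of the intervention costs, and for almost all set-up costs above a correspondingly small threshold, the error after $n$ iterations is almost surely $O(\rho^{2^n})$ with $\rho<1$. Here assumptions 9 and 10 of DT may replace the assumption on types (Theorem 1.3). No smoothness of the natural process or of the stopping sets is needed.

The second result seems to be new even for Howard's (1960) algorithm with finitely many states and compact action sets. Hordijk and Puterman (1987) studied the unichain case, and Dekker (1987) gave examples of non-convergence. Golubin (2003) refuted one of the results of Hordijk and Puterman, and proved convergence when some state is recurrent under every policy. On general state spaces, Meyn (1997) uses an irreducibility condition common to the iterates. Hernández-Lerma and Lasserre (1997) and Costa and Dufour (2010) use, among other hypotheses, geometric ergodicity that is uniform over the policies. These three papers allow unbounded relative values, which we do not treat. Known results on superlinear and quadratic convergence, such as those of Puterman and Brumelle (1979), Santos and Rust (2004) and Bokanowski, Maroso and Zidani (2009), assume regularity of the minimizing decisions or work in finite dimension.

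Several ideas are borrowed. The near-monotonicity of the relative values is due to DT and, in multiplicative form, to Meyn. Removing degeneracy by perturbation goes back to Charnes (1952), and our argument for it is modelled on the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Generic uniqueness of minimizers is studied by Mañé (1996) and by Leizarowitz and Zaslavski (2007). The appendix is a variant, in infinitely many variables, of the classical fact that concave functions are twice differentiable almost everywhere.

Section 1.1 describes the model. Sections 1.2–1.4 give the three results, and section 1.5 proves the last of them. Chapter 2 treats finite-state problems and a controlled queueing system.

## 1. MODEL AND CONVERGENCE

### 1.1. *The embedded model and the method.*

This section describes the method in terms of the states reached just after interventions. All sets and functions are measurable. We write $\mu f=\int f\,d\mu$, and $\|\mu\|$ for the total variation norm.

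We are given a measurable space $Y$ and a class $Z$ of policies. To each $z\in Z$ belong a transition probability $P_z$ on $Y$ and bounded functions $c_z$ and $t_z$, the *cost* and the *duration* of a stage. Their signs are not prescribed. There is a finite $\beta$ with $|t_z|\le\beta$ for all $z$.

A policy $z$ is called *ergodic* if there is a probability measure $\pi_z$ such that

$$\lim_{r\to\infty}\sup_y\Big\|r^{-1}\sum_{k<r}P_z^k(y,\cdot)-\pi_z\Big\|=0,\qquad \pi_zt_z>0,\qquad \pi_zc_z\ge0. \tag{1.1}$$

Its average cost is $g(z)=\pi_zc_z/\pi_zt_z$. It is standard that $\pi_z$ is the only invariant law of $P_z$, and that $v=c_z-g(z)t_z+P_zv$ has a bounded solution, unique up to a constant. Let $g^*$ be the infimum of $g(z)$ over the ergodic policies.

For a sequence $\{z_n\}$ of policies we replace the subscript $z_n$ by $n$ and put $g_n=g(z_n)$. A *run* is a sequence of ergodic policies $z_n$ with bounded functions $v_n$ such that, everywhere on $Y$,

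$$v_n=c_n-g_nt_n+P_nv_n, \tag{1.2}$$

$$c_{n+1}-g_nt_{n+1}+P_{n+1}v_n\le c_z-g_nt_z+P_zv_n\qquad\text{for all }z\in Z. \tag{1.3}$$

Ties may be broken in any way. Let $\delta_n$ be $v_n$ minus the left side of (1.3), and let $\Delta_n=g_n-g_{n+1}$. Taking $z=z_n$ shows that $\delta_n\ge0$. By (1.2),

$$(I-P_{n+1})(v_n-v_{n+1})=\delta_n-\Delta_nt_{n+1}. \tag{1.4}$$

Hence $\Delta_n\,\pi_{n+1}t_{n+1}=\pi_{n+1}\delta_n\ge0$. Thus $g_n$ decreases to a finite limit, which we call the *level* of the run.

**REMARK 1.1.** Under assumptions 1–8 of DT and a uniform bound on their time function $t(x;z(x))$, their method generates runs. We use their notation. Let $Y$ be a set which contains, with probability 1, every state $T_{x,d}$ produced by an intervention. We call these states *landing states*. For $y\in Y$ let $S=S[y,A_z]$ be the first intervention state. Let $P_z(y,\cdot)$ be the law of $T_{S,z(S)}$, and put

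$$c_z(y)=Ek(S;z(S)),\qquad t_z(y)=Et(S;z(S)).$$

Their assumptions 1–5 and their relations (1.8)–(1.9) make every policy ergodic, with the same average cost as in DT. Their relations (1.14) and (1.19) give (1.2). By their definitions (1.20)–(1.21), the right side of (1.3) is $v([z]z_n;\cdot)$. Their Theorem 1.7, together with their (1.25), says that $z_{n+1}$ minimizes this quantity over $z\in Z$ in every state. This is (1.3).

The functions $c_z$ and $t_z$ equal the actual expected cost and duration of a stage, plus $P_zk_0-k_0$ and $P_zt_0-t_0$ respectively. Suppose that $k_0$ and $t_0$ are bounded on $Y$. Replacing $v_n$ by $v_n+k_0-g_nt_0$ then shows that the actual quantities give the same runs. They are non-negative, and the durations are at most $\sup_Yt_0$. In that case no part of assumption 9 needs to be imposed.

### 1.2. *Regular levels and a convergence theorem.*

This section replaces the recurrence assumptions of DT by a condition at a single level.

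A *splitting* consists of a probability measure $\nu$ and functions $s_z\ge0$ such that the kernels

$$\hat P_z(y,\cdot)=P_z(y,\cdot)-s_z(y)\nu$$

are non-negative. Thus $s_z(y)$ is the probability that a stage ends with a regeneration. It may vanish identically for some policies. Put $G_z=\sum_{k\ge0}\hat P_z^k$. Since $s_z=1-\hat P_z1$, we have $G_zs_z=1$ wherever $G_z1$ is finite.

A *regime* is a pair $(z,\pi)$ in which $\pi$ is a probability measure with $\pi\hat P_z\le\pi$. Invariant laws are examples, and so are normalized occupation measures up to the first regeneration. The regime is called *$\varepsilon$-critical at level $\gamma$* if

$$\pi(c_z-\gamma t_z)\le\varepsilon \tag{1.5}$$

and there are bounded functions $u$ and $\delta\ge0$ with $\pi\delta\le\varepsilon$ and

$$u-\delta\le c_{z'}-\gamma t_{z'}+P_{z'}u\qquad\text{on }Y,\text{ for all }z'\in Z. \tag{1.6}$$

The second requirement says that, measured against $u$, little is gained by changing decisions in the states that the regime visits.

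The level $\gamma$ is called *regular for the splitting* if there is an $\varepsilon>0$ such that every $\varepsilon$-critical regime at level $\gamma$ has $\pi s_z\ge\varepsilon$. It is called *regular* if it is regular for some splitting.

**THEOREM 1.1.** *Let the level $\gamma$ of a run be regular for a splitting $(\nu,s_z)$, and normalize by $\nu v_n=0$. Then:*

(a) *$\gamma=g^*$.*

(b) *$v_n$ converges pointwise to a function $v$ with values in $[-\infty,\infty)$. This function is bounded above, $\nu v=0$, and*

$$v\le c_z-\gamma t_z+P_zv\qquad\text{for all }z\in Z. \tag{1.7}$$

(c) *If $m$ is a finite measure with $mv>-\infty$, then $m|v_n-v|\to0$ and $\limsup_n mG_n1<\infty$.*

PROOF. Let $\varepsilon$ be as in the definition of regularity. We consider only $n$ so large that $\beta(g_n-\gamma)\le\varepsilon/4$. For the moment fix $n$ and omit the subscript $n+1$ from $c,t,s,P,\hat P,G$. By (1.3), the functions $u=v_n$ and $\delta=\delta_n+\varepsilon/4$ satisfy (1.6).

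We first show that $G1$ is bounded. The regime $(z_{n+1},\pi_{n+1})$ is $\varepsilon$-critical, because

$$\pi_{n+1}(c-\gamma t)\le\beta(g_{n+1}-\gamma)\le\varepsilon/4,\qquad \pi_{n+1}\delta\le\beta\Delta_n+\varepsilon/4\le\varepsilon/2 .$$

Hence $\pi_{n+1}s>0$. By (1.1), there is an $r$ for which $r^{-1}\sum_{k<r}P^ks$ is bounded away from zero. For $k<r$ we have

$$P^ks\le\hat P^ks+1-\hat P^k1=1-\hat P^{k+1}1\le1-\hat P^r1.$$

So $\sup\hat P^r1<1$, and $G1$ is bounded.

Next we bound $G1$ by the improvement made in the step. Put $H_n=\sup v_n\ge0$. As $\nu v_n=0$, we have $v_n=c-g_nt+\delta_n+\hat Pv_n$, and therefore

$$G(c-g_nt)=v_n-G\delta_n\le H_n.$$

Fix $y$ and let $\pi=G(y,\cdot)/G1(y)$. Then $(z_{n+1},\pi)$ is a regime, and

$$\pi s=\frac1{G1(y)},\qquad \pi(c-\gamma t)\le\frac{H_n}{G1(y)}+\frac\varepsilon4,\qquad \pi\delta=\frac{G\delta_n(y)}{G1(y)}+\frac\varepsilon4 .$$

It follows that

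$$G1\le(2/\varepsilon)(1+H_n+G\delta_n). \tag{1.8}$$

Indeed, if (1.8) failed at $y$, this regime would be $\varepsilon$-critical and would have $\pi s<\varepsilon$.

By (1.4), $v_n-v_{n+1}=G\delta_n-\Delta_nGt$. Put $\eta_n=2\beta\Delta_n/\varepsilon$, so that $\eta_n\le1/2$ and $\sum\eta_n<\infty$. From (1.8) and $Gt\le\beta G1$ we obtain

$$v_{n+1}\le v_n-\tfrac12G_{n+1}\delta_n+\eta_n(1+H_n). \tag{1.9}$$

In particular $1+H_{n+1}\le(1+\eta_n)(1+H_n)$, so the $H_n$ have a finite bound $H$. The functions $\tilde v_n=v_n+(1+H)\sum_{k\ge n}\eta_k$ satisfy

$$\tilde v_n-\tilde v_{n+1}\ge\tfrac12G_{n+1}\delta_n\ge\tfrac12\delta_n\ge0. \tag{1.10}$$

They decrease to a function $v\le H$, which is also the limit of $v_n$. Monotone convergence gives $\nu v=0$ and $P_zv_n\to P_zv$. Where $v$ is finite, (1.10) gives $\delta_n\to0$, and (1.7) follows from (1.3). Elsewhere (1.7) is trivial. This proves (b).

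If $mv>-\infty$, then $m(\tilde v_n-v)\to0$. Assertion (c) now follows from (1.8) and (1.10).

Finally, let $z$ be ergodic. Iterating (1.7) yields

$$0=\nu v\le\sum_{k<r}\nu P_z^k(c_z-\gamma t_z)+H .$$

Divide by $r$ and use (1.1). This gives $g(z)\ge\gamma$, which proves (a). ∎

**REMARK 1.2.** Theorem 1.1 contains Theorem 1.9 of DT. Under their assumptions 9 and 10, let $\nu$ be the landing law of the single intervention in the regeneration state $s^*$. Let $s_z(y)=\Pr\{S[y,A_z]=s^*\}$. Then $G_z1\le\alpha+1$ for all $z$, where $\alpha$ is their recurrence bound. For any regime, $\pi-\pi\hat P_z$ is a non-negative measure of mass $\pi s_z$, so

$$1=(\pi-\pi\hat P_z)G_z1\le(\alpha+1)\,\pi s_z .$$

Thus their assumptions force *every* regime to regenerate, whether it is critical or not, and all levels are regular.

### 1.3. *Convergence for almost all set-up costs.*

This section shows that irregular levels require a coincidence among the costs when there are finitely many types of intervention.

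**ASSUMPTION 1.** *All $c_z$ and $t_z$ are non-negative. There are a partition $Y_1,\dots,Y_N$ of $Y$, probability measures $\nu_j$ on $Y_j$ and a finite $M\ge1$ such that, with $p_{z,j}(y)=P_z(y,Y_j)$,*

$$M^{-1}\sum_jp_{z,j}(y)\nu_j\le P_z(y,\cdot)\le M\sum_jp_{z,j}(y)\nu_j\qquad\text{for all }y\text{ and }z. \tag{1.11}$$

In the model of DT, (1.11) holds if each intervention has a type $j$ and its landing law lies between $M^{-1}\nu_j$ and $M\nu_j$. Recording the type as a supplementary variable puts the $\nu_j$ on disjoint sets. In particular, (1.11) holds whenever there are finitely many landing states. It places no condition on the natural process. It is not a recurrence condition either, since the $p_{z,j}$ may vanish or be arbitrarily small.

We charge a set-up cost $\xi_j>0$ for type $j$. The stage cost becomes

$$c_z^\xi=c_z+\sum_j\xi_jp_{z,j}.$$

**THEOREM 1.2.** *Under assumption 1 there is a nowhere dense Lebesgue null set $\mathcal N\subset(0,\infty)^N$ such that, for $\xi\notin\mathcal N$, every level is regular for the costs $c_z^\xi$. For such $\xi$ every run satisfies $g_n\to g^*$.*

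*The set $\mathcal N$ is a union of at most $N4^{N-1}$ Borel sets. For each of them there is a coordinate direction in which every line meets it at most once.*

For the proof we attach an optimal cost to each set of types. Consider sequences of policies $z_k$ and probability measures $\pi_k$ such that $\|\pi_kP_{z_k}-\pi_k\|\to0$ and the finite limits

$$\kappa=\lim\pi_kc_{z_k},\qquad\tau=\lim\pi_kt_{z_k},\qquad q_j=\lim\pi_kp_{z_k,j}$$

exist. These sequences need not be runs. The vector $q$ is a probability vector. For a non-empty $J\subseteq\{1,\dots,N\}$, let $\Omega_J$ be the set of triples $(\kappa,\tau,q)$ so obtained with $\tau>0$ and $\{j:q_j>0\}=J$. This set does not depend on $\xi$. Put

$$\Gamma_J(\xi)=\inf\{(\kappa+q\cdot\xi)/\tau:(\kappa,\tau,q)\in\Omega_J\}.$$

If $\Omega_J$ is non-empty, then $\Gamma_J$ is finite, non-decreasing and concave on $(0,\infty)^N$, hence continuous. It depends only on the $\xi_j$ with $j\in J$.

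**LEMMA 1.1.** *Fix $\xi$ and $i$. Suppose that $\gamma$ is not regular for the splitting $\nu=\nu_i$, $s_z=p_{z,i}/M$. Then there is a set $J$ with $i\notin J$ such that $\Gamma_J(\xi)=\gamma$ and the infimum is attained.*

PROOF. For each $k$ there is a $(1/k)$-critical regime $(z_k,\pi_k)$ with $\pi_ks_{z_k}<1/k$. Let $u_k$ and $d_k$ be its functions $u$ and $\delta$ in (1.6). The measures $\pi_k-\pi_k\hat P_{z_k}$ and $\pi_kP_{z_k}-\pi_k\hat P_{z_k}$ are non-negative and have mass $\pi_ks_{z_k}$. Hence $\|\pi_kP_{z_k}-\pi_k\|\le2/k$.

By (1.5) the numbers $\pi_kc_{z_k}$ are bounded. Along a subsequence we therefore get a limit $(\kappa,\tau,q)$ with $q_i=0$ and

$$0<\kappa+q\cdot\xi\le\gamma\tau. \tag{1.12}$$

Thus $\tau>0$, and the triple belongs to $\Omega_J$, where $J$ is the support of $q$. For $j\in J$, (1.11) gives

$$\pi_k\ge\pi_k\hat P_{z_k}\ge M^{-1}(\pi_kp_{z_k,j})\,\nu_j .$$

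Since $\pi_kd_k\to0$, it follows that

$$\nu_jd_k\to0\qquad\text{for }j\in J. \tag{1.13}$$

Now let $(\kappa',\tau',q')\in\Omega_J$ be obtained from a sequence $(z_l',\pi_l')$. Integrate the inequality

$$u_k-d_k\le c^\xi_{z'_l}-\gamma t_{z'_l}+P_{z'_l}u_k$$

with respect to $\pi_l'$, and let $l\to\infty$ with $k$ fixed. The functions $u_k$ and $d_k$ are bounded. So the terms with $u_k$ cancel in the limit, and $\pi'_ld_k$ may be replaced by $\pi'_lP_{z'_l}d_k$. The upper bound in (1.11) then gives

$$\kappa'+q'\cdot\xi-\gamma\tau'\ge-M\sum_{j\in J}q_j'\,\nu_jd_k .$$

Let $k\to\infty$ and use (1.13). We find $\Gamma_J(\xi)\ge\gamma$, and (1.12) completes the proof. ∎

PROOF OF THEOREM 1.2. Let $e_i$ be the $i$-th unit vector. For $i\in J\setminus J'$, with $\Omega_J$ and $\Omega_{J'}$ non-empty, let $\mathcal N(i,J,J')$ be the set of $\xi$ such that

$$\Gamma_J(\xi)=\Gamma_{J'}(\xi)\quad\text{and}\quad\Gamma_J(\xi-re_i)<\Gamma_J(\xi)\ \text{ for }0<r<\xi_i .$$

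By monotonicity rational $r$ suffice, so this is a Borel set. Let $\mathcal N$ be the union of these at most $N4^{N-1}$ sets.

The function $\Gamma_{J'}$ does not depend on $\xi_i$. Hence, if $\xi\in\mathcal N(i,J,J')$, all the points $\xi-re_i$ lie in the open set $\{\Gamma_J<\Gamma_{J'}\}$. A line in direction $e_i$ therefore meets $\mathcal N(i,J,J')$ at most once, and the set is null by Fubini's theorem. It lies in the boundary of that open set, so it is also nowhere dense.

Suppose that some level $\gamma$ is not regular for the costs $c^\xi_z$. Lemma 1.1 gives a set $J$ for which $\Gamma_J(\xi)=\gamma$ is attained. Choose $i\in J$ and apply the lemma to this $i$. We get a set $J'$ with $i\notin J'$ and $\Gamma_{J'}(\xi)=\gamma$. The minimizing triple for $J$ has $q_i>0$, so lowering $\xi_i$ lowers $\Gamma_J$ strictly. Hence $\xi\in\mathcal N(i,J,J')$.

The assertion about runs follows from Theorem 1.1. ∎

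**REMARK 1.3.** The set $\mathcal N$ does not depend on the initial policy or on the treatment of ties. If the $\xi_j$ are drawn independently and uniformly from sets of $L$ positive numbers, then $\Pr\{\xi\in\mathcal N\}\le N4^{N-1}/L$.

**REMARK 1.4.** With ties broken freely, some costs must be excluded. Take two states and unit durations. In each state one can stay at cost 1 or move at cost 0. Let $\xi_1=\xi_2$. The policy that stays in 1 and moves in 2 has $v(1)=0$ and $v(2)=-1$, and its mirror image satisfies (1.3). So a run can alternate between the two at level $1+\xi_1$, although $g^*=\xi_1$.

### 1.4. *Quadratic convergence.*

This section gives the speed of convergence for almost all costs.

**ASSUMPTION 2.** *There are a finite measure $m$, signed measures $\mu_k$ with $|\mu_k|\le m$, and functions $a_{z,k}$ with $|a_{z,k}|\le b_k$, such that $\sum_k\sqrt{b_k}<\infty$ and*

$$P_z(y,\cdot)=\sum_{k\ge1}a_{z,k}(y)\mu_k\qquad\text{for all }y\text{ and }z. \tag{1.14}$$

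In the model of DT it suffices that the landing laws have such an expansion $\sum_ka_k(x,d)\mu_k$, for we may then take $a_{z,k}(y)=Ea_k(S,z(S))$. Finite mixtures qualify. So do laws on a cube in $\mathbb R^D$ whose $m$-densities extend to periodic functions with uniformly bounded derivatives up to some order $r>2D$. Their Fourier coefficients at frequency $\omega$ are $O(|\omega|^{-r})$, and so have summable square roots.

Put $B=\sum b_k$ and fix any $\sigma>0$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[-\sigma,\sigma]$. We add $\sum_k\zeta_ka_{z,k}$ to the stage cost. In the model of DT this changes the cost of each intervention by $\sum_k\zeta_ka_k(x,d)$, hence by at most $\sigma B$.

**THEOREM 1.3.** *Let assumption 2 hold, and consider either of the following cases.*

(a) *Assumption 1 holds and $m=\sum_j\nu_j$. The stage costs are $c_z+\sum_j\xi_jp_{z,j}+\sum_k\zeta_ka_{z,k}$, with all $\xi_j>\sigma B$.*

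(b) *There are a splitting and a finite $\alpha$ such that $G_z1\le\alpha$, $|c_z|\le\beta$ and $\nu G_zc_z\ge0$ for all $z$, as under the assumptions of Theorem 1.9 of DT. The stage costs are $c_z+\xi s_z+\sum_k\zeta_ka_{z,k}$, with $\xi>\sigma B\alpha$.*

*For almost every $\zeta$, and then for Lebesgue almost every $\xi$ in the stated range, every run satisfies*

$$0\le g_n-g^*\le C\rho^{2^n}\qquad\text{for all }n,$$

*where $C<\infty$ and $\rho\in(0,1)$ may depend on the costs and on the run.*

### 1.5. *Proof of Theorem 1.3.*

The proof uses the fact that $z_{n+1}$ is exactly optimal for slightly different costs. Its loss is then bounded by a second difference of a concave function of the costs.

Fix a splitting and a finite measure $m\ge\nu$. Fix functions $0\le p_{z,j}\le1$, $1\le j\le N$, such that $p_{z,i}=Ms_z$ for one fixed index $i$ and a constant $M>0$. Put

$$c_z^{\xi,\zeta}=c_z+\sum_j\xi_jp_{z,j}+\sum_k\zeta_ka_{z,k}.$$

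**LEMMA 1.2.** *Let the $c_z$ be uniformly bounded below. Let assumption 2 hold, with (1.14) required, for each $z$, only for $m$-almost all $y$. For almost every $\zeta$, and then for almost every $\xi\in\mathbb R^N$, the following is true.*

*Suppose that a run for the costs $c_z^{\xi,\zeta}$ has a level $\gamma$ that is regular for the splitting, that $mv>-\infty$, and that $\liminf\nu G_nt_n>0$. Then the errors $\mathcal E_n=g_n-\gamma+m|v_n-v|$ satisfy $\mathcal E_{n+1}\le C\mathcal E_n^2$ for some $C$ and all large $n$.*

PROOF. *The exceptional costs.* For a positive integer $K$ let $Z_K=\{z:mG_z1\le K\}$. We consider only those $K$ for which this class is non-empty. By (1.14), $P_z(y,\cdot)\le Bm$ for $m$-almost all $y$. Hence $mG_z$ is absolutely continuous with respect to $m$, and for $z\in Z_K$,

$$\nu G_z\le mG_z=m+mG_z\hat P_z\le(1+KB)m .$$

Consequently, for $z\in Z_K$, $\lambda\in\{m,\nu\}$ and $f\in L^1(m)$,

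$$\lambda G_z(f-\hat P_zf)=\lambda f,\qquad\lambda G_zs_z=\lambda(Y). \tag{1.15}$$

For real $\gamma$, $\xi\in\mathbb R^N$ and bounded sequences $\zeta$, define

$$W_\lambda(\gamma,\xi,\zeta)=\inf_{z\in Z_K}\lambda G_z(c_z^{\xi,\zeta}-\gamma t_z).$$

Both functions are finite and concave. They are Lipschitz, with constant $K\beta$ in $\gamma$, $K$ in each $\xi_j$ and $Kb_k$ in $\zeta_k$. By (1.15), increasing $\xi_i$ by $r$ just adds $M\lambda(Y)r$ to $W_\lambda$.

For fixed $\xi$, apply Theorem A.1 of the appendix to $F(\theta)=W_m(\gamma,\xi,\zeta)$, where $\theta=(\gamma,\zeta_1,\zeta_2,\dots)$. For this purpose cover the $\gamma$-axis by intervals of length $2\sigma$. The function $\Lambda$ of that theorem is jointly Borel in $(\gamma,\xi,\zeta)$ and does not depend on $\xi_i$. By Fubini's theorem, for almost every $\zeta$ the points $(\gamma,(\xi_j)_{j\ne i})$ with $\Lambda=\infty$ form a null set in $\mathbb R^N$.

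The equation $W_\nu=0$ expresses $\xi_i$ as a Lipschitz function of $(\gamma,(\xi_j)_{j\ne i})$. Lipschitz maps of $\mathbb R^N$ into itself preserve null sets. So for almost every $\zeta$, then for almost every $\xi$, and for all $K$ and $\gamma$,

$$W_\nu(\gamma,\xi,\zeta)=0\quad\text{implies}\quad\Lambda(\gamma,\xi,\zeta)<\infty. \tag{1.16}$$

Fix such $\zeta$ and $\xi$, and from now on write $c_z$ for $c_z^{\xi,\zeta}$.

*The level of the run.* Take a run as in the statement. By Theorem 1.1(c), $\mathcal E_n\to0$, and there is a $K$ with $z_n\in Z_K$ for all large $n$. By (1.7) the function

$$\varphi_z=c_z-\gamma t_z+P_zv-v$$

is defined and non-negative $m$-almost everywhere. As $\nu v=0$, (1.15) gives, for $z\in Z_K$,

$$\lambda G_z(c_z-\gamma t_z)=\lambda v+\lambda G_z\varphi_z\ge\lambda v. \tag{1.17}$$

For $z=z_n$ the left side equals $\lambda v_n+(g_n-\gamma)\lambda G_nt_n$, which tends to $\lambda v$. Hence $W_m(\gamma,\xi,\zeta)=mv$ and $W_\nu(\gamma,\xi,\zeta)=0$. By (1.16), $\Lambda$ is finite at $\theta=(\gamma,\zeta)$.

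*One iteration.* Let $n$ be large, and let $\ell\ge F$ be the affine function of $\theta$ that belongs to $z_{n+1}$ in the definition of $W_m$. By (1.17),

$$R:=\ell(\theta)-F(\theta)=mG_{n+1}\varphi_{n+1}.$$

Put $h=(g_n-\gamma,\mu_1\delta_n,\mu_2\delta_n,\dots)$. By (1.14), the integrand in $W_m$ at the point $\theta+h$ is $c_z-g_nt_z+P_z\delta_n$. With $u=v_n-\delta_n$, (1.3) reads

$$u-P_zu\le c_z-g_nt_z+P_z\delta_n,$$

with equality for $z=z_{n+1}$. By (1.15), the integral of the left side with respect to $mG_z$ is $mu-m(Y)\nu u$, whatever $z\in Z_K$ is. Therefore $\ell(\theta+h)=F(\theta+h)$.

Since $\ell$ is affine and $F$ is concave,

$$\ell(\theta)\le2F(\theta+h)-F(\theta+2h)\le3F(\theta)-F(\theta-2h)-F(\theta+2h).$$

Theorem A.1 now gives $R\le4\Lambda^2\|h\|_\infty^2$. Further, by (1.7), almost everywhere

$$0\le\delta_n\le(I-P_{n+1})(v_n-v)+\beta(g_n-\gamma).$$

As $mP_{n+1}\le Bm(Y)m$ and $|\mu_k\delta_n|\le m\delta_n$, we get $\|h\|_\infty=O(\mathcal E_n)$. Thus $R=O(\mathcal E_n^2)$.

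It remains to bound $\mathcal E_{n+1}$ by a multiple of $R$. Relation (1.17) with $\lambda=\nu$ gives

$$(g_{n+1}-\gamma)\,\nu G_{n+1}t_{n+1}=\nu G_{n+1}\varphi_{n+1}\le R,$$

so $g_{n+1}-\gamma=O(R)$. The function $w=v_{n+1}-v$ satisfies

$$w=\varphi_{n+1}-(g_{n+1}-\gamma)t_{n+1}+\hat P_{n+1}w$$

almost everywhere. Hence $|w|-\hat P_{n+1}|w|\le\varphi_{n+1}+\beta(g_{n+1}-\gamma)$. Integrating with respect to $mG_{n+1}$ gives $m|w|\le R+K\beta(g_{n+1}-\gamma)=O(R)$. ∎

PROOF OF THEOREM 1.3. It suffices to verify the hypotheses of Lemma 1.2. Indeed, then $\gamma=g^*$ and $\mathcal E_n\to0$ by Theorem 1.1. Once $C\mathcal E_{n_0}\le1/2$ for a large $n_0$, induction gives $C\mathcal E_n\le2^{-2^{n-n_0}}$ for $n\ge n_0$.

Whenever $G_n1$ is bounded, the finite measure $\nu G_n$ is invariant for $P_n$. So $g_n\,\nu G_nt_n$ equals the integral of the stage cost with respect to $\nu G_n$. This integral is at least $\min_j\xi_j-\sigma B$ in case (a), and at least $\xi-\sigma B\alpha$ in case (b). As $0\le g_n\le g_1$, the condition $\liminf\nu G_nt_n>0$ holds in both cases once the level is regular.

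In case (b), take $N=M=1$ and $p_{z,1}=s_z$, and replace $m$ by $m+\nu$. All levels are regular by the argument of remark 1.2. The functions $v_n$ are uniformly bounded, since $G_n1$, $g_n$, the durations and the stage costs are. Hence $mv>-\infty$.

In case (a), fix $\zeta$. Apply Theorem 1.2 to the non-negative costs $c_z+\sum_k\zeta_ka_{z,k}+\sigma B$, with set-up costs $\xi_j-\sigma B$. Its proof shows that, for almost every $\xi$, the level of any run is regular for one of the splittings $(\nu_i,p_{z,i}/M)$. Let $v$ be the corresponding limit function, and put

$$J=\{j:\nu_jv>-\infty\},\qquad m_J=\sum_{j\in J}\nu_j .$$

Then $i\in J$ and $m_Jv>-\infty$. If $j\in J$ and $l\notin J$, then $\nu_jp_{z,l}=0$ for all $z$. Otherwise the lower bound in (1.11) would give $\nu_jP_zv=-\infty$, contrary to (1.7).

So (1.14) remains true for $m_J$-almost all $y$ when the $\mu_k$ are restricted to $\bigcup_{j\in J}Y_j$, and these restrictions satisfy $|\mu_k|\le m_J$. Lemma 1.2 therefore applies with $m_J$ in place of $m$. There are only finitely many pairs $(i,J)$, so we may discard the exceptional sets of all of them in advance. ∎

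## 2. APPLICATIONS

### 2.1. *Finite-state problems with arbitrary action sets.*

Let $Y=\{1,\dots,N\}$, with non-negative costs and with durations in $[0,\beta]$. The action sets are arbitrary, and no compactness or continuity is assumed. A policy is ergodic when it has one recurrent class and a positive mean stage duration. Runs are the sequences of such policies produced by Howard's algorithm. Let $\xi_j>0$ be an additional charge for each transition into state $j$.

**THEOREM 2.1.** *For all $\xi$ outside a nowhere dense null set, every run satisfies $g_n\to g^*$. For almost every $\xi$, every run satisfies $g_n-g^*=O(\rho^{2^n})$ for some $\rho<1$.*

PROOF. Assumption 1 holds with $Y_j=\{j\}$ and $M=1$, so the first assertion is Theorem 1.2. Assumption 2 holds with $\mu_k=\nu_k$, $a_{z,k}=p_{z,k}$ and $b_k=1$ for $k\le N$, and no further terms. The costs in Theorem 1.3(a) then depend only on $\xi+\zeta$. Fixing one non-exceptional $\zeta$ proves the second assertion for almost all vectors whose entries exceed $\sigma(N+1)$. Now let $\sigma\to0$ through a sequence. ∎

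**REMARK 2.1.** A minimizing policy $z'$ in (1.3) may have several recurrent classes. Suppose that it is then replaced by an ergodic policy $z_{n+1}$ whose average cost is at most that of its cheapest class. Repairs of this kind are familiar for communicating problems, cf. Haviv and Puterman (1991). For $\xi\notin\mathcal N$ the repair is needed only finitely often, so that Theorem 2.1 still applies.

To see this, define $\delta_n$ by means of $z'$, and let $\pi$ be the invariant law of any recurrent class of $z'$. Then

$$\pi(c^\xi_{z'}-g_nt_{z'})=-\pi\delta_n\le0.$$

So $\pi t_{z'}>0$, and the average cost of the class lies between $g_{n+1}$ and $g_n$. Thus $g_n$ decreases to a limit $\gamma$, and both $\pi\delta_n$ and $\pi(c^\xi_{z'}-\gamma t_{z'})$ are at most $\beta(g_n-\gamma)$. The level $\gamma$ is regular. For large $n$ each such regime is therefore $\varepsilon$-critical, and $\pi=\pi P_{z'}\ge\varepsilon\nu$. Two disjoint classes cannot both satisfy this.

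### 2.2. *A workload model with several servers and set-up costs.*

A station is operated by one of $N$ servers at a time. Under server $j$ the workload $w$ is a non-degenerate Brownian motion, reflected at 0, whose drift and variance depend on $j$. Costs accrue at a continuous rate $f_j(w)\ge0$. At any moment the controller may dispose of the workload and engage a server $l$. This costs $h_{jl}(w)+\xi_l$, where $h_{jl}\ge0$ is continuous. The controller must intervene when the workload reaches the capacity $L$.

A policy gives for each $j$ a closed intervention set containing $L$, and a choice of the next server on that set. The landing states are the $N$ empty states. Stage durations are bounded by the mean times needed to reach $L$. Hence section 2.1 applies.

Step (1.3) consists of one optimal stopping problem for each $j$. Its running cost is $f_j-g_n$, and its stopping cost is the continuous function

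$$\min_l\{h_{jl}(w)+\xi_l+v_n(l)\}.$$

For a Brownian motion on a compact interval with continuous costs, first entry into the closed set where the value equals the stopping cost is optimal, cf. Shiryaev (1978). So the step can always be carried out. The repair of remark 2.1 is also available: keep the cheapest class, and let every other server hand over to a server in that class.

It follows that, from every ergodic initial policy, the average costs tend to $g^*$ for all $\xi$ outside a nowhere dense null set. For almost every $\xi$ the error is $O(\rho^{2^n})$. No convexity of the costs and no threshold form of the policies is needed.

Suppose in particular that $N=3$ and that each intervention must change the server. Every recurrent class then contains at least two servers, so there is only one class and no repair ever occurs. Yet each server is left out by some policy. Thus neither assumption 10 of DT nor the condition of Golubin (2003) holds.

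## APPENDIX

This appendix bounds the second differences of a concave function of infinitely many variables. Let $F$ be a finite concave function on the bounded sequences $\theta=(\theta_0,\theta_1,\dots)$, and suppose that

$$|F(\theta)-F(\theta')|\le\sum_kL_k|\theta_k-\theta_k'|,\qquad\sum_k\sqrt{L_k}<\infty. \tag{A.1}$$

Put

$$D_\theta(h)=2F(\theta)-F(\theta+h)-F(\theta-h),$$

$$C_k(\theta)=\sup_{r>0}r^{-2}D_\theta(re_k),\qquad\Lambda(\theta)=\sum_k\sqrt{C_k(\theta)} .$$

By (A.1), $F$ is continuous for coordinatewise convergence on bounded sets, so $\Lambda$ is a Borel function.

**THEOREM A.1.** (a) *If $\Lambda(\theta)<\infty$, then $D_\theta(h)\le\Lambda(\theta)^2\|h\|_\infty^2$ for all bounded $h$.*

(b) *If the $\theta_k$ are independent and uniform on intervals of length $2\sigma$ contained in a fixed bounded set, then $\Lambda(\theta)<\infty$ with probability 1.*

PROOF. (a) The function $D_\theta$ is even and convex, and $D_\theta(0)=0$. Let $w_k>0$ and $\sum w_k=1$. Apply Jensen's inequality to the truncations of $h$, and pass to the limit by (A.1). This gives

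$$D_\theta(h)\le\sum_kw_kD_\theta(h_ke_k/w_k)\le\|h\|_\infty^2\sum_kC_k/w_k .$$

Choose $w_k$ proportional to $\sqrt{C_k}+\eta2^{-k}$ and let $\eta\downarrow0$.

(b) Fix all coordinates except the $k$-th. On the resulting line, $-F''$ is a non-negative measure $\omega$ of mass at most $2L_k$, and

$$D_\theta(re_k)=\int(r-|x-\theta_k|)^+\,\omega(dx)\le r\,\omega\big((\theta_k-r,\theta_k+r)\big).$$

So $C_k\le2\omega^*(\theta_k)$, where $\omega^*(x)=\sup_r\omega((x-r,x+r))/(2r)$. The Hardy–Littlewood inequality says that $\{\omega^*>a\}$ has Lebesgue measure at most $3\omega(\mathbb R)/a$, see Theorem 7.4 in Rudin (1987). Hence $\Pr\{C_k>a\}\le6L_k/(\sigma a)$, and

$$E\sqrt{C_k}\le\int_0^\infty\min\{1,6L_k/(\sigma x^2)\}\,dx=2\sqrt{6L_k/\sigma}.$$

By (A.1), $E\Lambda$ is finite. ∎
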